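# A Short Proof that the Sierpiński–Knopp Wasserstein Distance Controls the 2-Wasserstein Distance between Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Tchitchek and Tierny (2026). Their Sierpiński–Knopp (SK) Wasserstein distance $d_{\mathrm{SK}}$ satisfies $W_2\le\sqrt2\,d_{\mathrm{SK}}$, is a Hilbertian metric, and has a positive-definite Gaussian kernel. The original proof imports its geometric core, a sharp Hölder bound for the SK curve, from Shchepin. He obtains that bound by showing that an extremal pair of points exists and then locating it. We replace this argument by one finite induction, which shows that a run of $n$ consecutive cells has squared diameter at most $n$ times that of one cell. The same lemma gives a guarantee for the finite-level distance computed in practice. We also show that the constant $\sqrt2$ is attained.

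## 1 Introduction

Topological data analysis describes a dataset by its persistence diagram, a multiset of planar points recording when topological features appear and disappear. Diagrams are commonly compared with the 2-Wasserstein distance $W_2$, at the price of one planar assignment problem per comparison.

Tchitchek and Tierny (2026) avoid this cost by sorting the points along the SK space-filling curve and matching them in order. Measuring this matching along the curve gives their distance $d_{\mathrm{SK}}$. Measuring it in the plane gives their surrogate $W_\Gamma$. They prove the following result, whose terms are defined in Secs. 2 and 3.

**Main theorem (Tchitchek and Tierny).** *On the set of normalized persistence diagrams:*

- *(a) $W_2\le W_\Gamma\le\sqrt2\,d_{\mathrm{SK}}$;*
- *(b) $d_{\mathrm{SK}}$ and $d_{\mathrm{SK}}^2$ are metrics, with explicit isometric embeddings into $L^2$ and $L^1$ respectively;*
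- *(c) for every $\sigma>0$, the kernel $k_\sigma=\exp(-d_{\mathrm{SK}}^2/(2\sigma^2))$ is positive definite, and even integrally strictly positive definite.*

The geometry of the curve enters only in (a), through a Hölder inequality that the original paper cites. This paper proves the whole theorem, including that inequality, from the definitions.

### 1.1 Related work

Two lines of earlier work bear on the proof.

**(i) Locality of the SK curve.** The sharp Hölder constant was established by Niedermeier, Reinhardt and Sanders (2002) through a discrete mesh indexing. Square-root bounds for this curve also appear in the travelling salesman heuristic of Platzman and Bartholdi (1989).

The closest work is Shchepin (2020), which presents a simpler proof than that of Niedermeier et al. and is the source used by Tchitchek and Tierny. It studies the ratio $\|S(t)-S(s)\|^2/(t-s)$ along the curve $S$ in three steps:

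1. The supremum over the noncompact set $\{s<t\}$ is attained. For this, the reader is referred to an analogous proof in Shchepin (2015).
2. Splitting a pair at a non-obtuse angle yields a pair with at least the same ratio, and a larger one if the angle is acute.
3. A maximizing pair is split at the right-angle vertex of the smallest cell containing it. Two uses of the equality case then locate a maximizing pair, whose ratio is computed.

We keep Shchepin's splitting point. The right-angle inequality used there is older. It drives Newman's bound on the sum of squared edge lengths of a path through points of a right triangle (Newman, 1982, Problem 57; see Balogh et al., 2023, Lemma 6.1). Our induction uses it additively, as Newman does.

**(ii) One-dimensional transport and kernels.** The cumulative formula for transport on a line is classical (Vallender, 1974). Carrière, Cuturi and Oudot (2017) applied one-dimensional transport to diagonally augmented diagrams, and Bernton et al. (2019) matched samples along a space-filling curve. The embeddings in (b) are those of Tchitchek and Tierny, who derive (c) from theorems of Schoenberg and of Guella (2020). Our direct verification of (c) combines the power-series features of Christmann and Steinwart (2010) with the Gaussian reweighting of Ziegel, Ginsbourger and Dümbgen (2022).

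### 1.2 Contributions

- *A finite proof of the geometric core.* We bound the diameter of a run of cells by induction on its length (Lemma A.2). No attainment theorem, comparison of ratios or equality analysis is needed.
- *A direct route to the full theorem.* With this lemma and the sorting formula, (a) takes one line. The proof needs no measurability of the selector, pushforward of couplings or conditional negative definiteness.
- *Two complements.* We prove a version of (a) at every finite refinement level (Corollary A.7) and show that $\sqrt2$ is optimal (Remark A.8).

## 2 Preliminaries

This section recalls the setting of Tchitchek and Tierny (2026). Sagan (1994) gives background on space-filling curves.

### 2.1 Input data

Let $\mathcal A=\{(b,d):0\le b\le d\le1\}$. Let $\Delta$ be its side $b=d$, and let $\Pi$ be the orthogonal projection onto $\Delta$. A *normalized persistence diagram* is a finite multiset in $\mathcal A\setminus\Delta$, and $\mathcal D$ is the set of these diagrams. All sums and counts respect multiplicities.

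### 2.2 Metric for persistence diagrams

For $X,Y\in\mathcal D$, the augmented multisets
$$\bar X=X+\Pi(Y),\qquad \bar Y=Y+\Pi(X)$$
both have $N=|X|+|Y|$ points. Put $c(x,y)=\|x-y\|^2$ if neither point lies on $\Delta$, and $c(x,y)=\operatorname{dist}(x,\Delta)^2+\operatorname{dist}(y,\Delta)^2$ otherwise. In both cases,
$$c(x,y)\le\|x-y\|^2. \tag{1}$$
The quantity $W_2(X,Y)^2$ is the least total cost of a bijection from $\bar X$ to $\bar Y$.

The original paper also writes $W_2$ with couplings, and with a cost equal to $\|x-y\|^2$ when exactly one point lies on $\Delta$. We use only (1) and the admissibility of bijections, so the proof covers these formulations too.

### 2.3 Sierpiński–Knopp space-filling curve

**Cells.** A *cell* $(p,r,q)$ is a closed right isosceles triangle with *entry* $p$, right angle at $r$, and *exit* $q$. With $m=(p+q)/2$, its first child is $(p,m,r)$ and its second child is $(r,m,q)$. Thus a first child keeps the entry of its parent, and a second child keeps the exit.

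The root is $T_0^0=\mathcal A=((0,0),(0,1),(1,1))$, and the children of $T_k^L$ are $T_{2k}^{L+1}$ and $T_{2k+1}^{L+1}$, in that order. A cell counts as its own descendant. The $2^L$ cells of level $L$ tile $\mathcal A$. Each has squared diameter $2^{1-L}$, and the exit of each is the entry of the next.

**Curve and selectors.** Let $S_L:[0,1]\to\mathcal A$ be the continuous path that moves linearly from the entry to the exit of $T_k^L$ during $I_k^L=[k2^{-L},(k+1)2^{-L}]$. The *SK curve* is $S=\lim_L S_L$, a continuous map onto $\mathcal A$ (Lemma A.1). The first-hit selector and its level-$L$ version are
$$\iota(z)=\min\{t:S(t)=z\},\qquad \iota_L(z)=2^{-L}\min\{k:z\in T_k^L\}.$$
In particular, $S(\iota(z))=z$.

## 3 Sierpiński–Knopp Wasserstein distance and control of $W_2$

This section defines $d_{\mathrm{SK}}$ and describes the two facts from which (a) follows. Formal statements and complete proofs are in Appendix A.

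### 3.1 Overview

List $\bar X=\{x_1,\dots,x_N\}$ and $\bar Y=\{y_1,\dots,y_N\}$ so that the codes $a_k=\iota(x_k)$ and $b_k=\iota(y_k)$ are nondecreasing in $k$. Then
$$d_{\mathrm{SK}}(X,Y)^2:=W_1\Big(\sum_k\delta_{a_k},\sum_k\delta_{b_k}\Big)=\min_P\sum_{j,k}P_{jk}|a_j-b_k|,$$
where $P$ ranges over the doubly stochastic $N\times N$ matrices. The planar surrogate is
$$W_\Gamma(X,Y)^2:=\sum_k c(x_k,y_k).$$
Using $\iota_L$ in place of $\iota$, with ties broken arbitrarily, defines $d_{\mathrm{SK},L}$ and $W_{\Gamma,L}$.

### 3.2 Sorting-based evaluation

Attach to each diagram the step function
$$H_X(t)=\#\{x\in X:\iota(x)\le t\}-\#\{x\in X:\iota(\Pi x)\le t\}.$$
The first fact is that matching in sorted order is optimal on the line (Proposition A.3):
$$d_{\mathrm{SK}}(X,Y)^2=\sum_k|a_k-b_k|=\int_0^1|H_X-H_Y|\,dt. \tag{2}$$

### 3.3 Controlling the 2-Wasserstein distance

Squared distances satisfy the triangle inequality through the right-angle vertex $r$ of a cell. That is, for $x$ and $y$ in the cell,
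$$\|x-y\|^2\le\|x-r\|^2+\|r-y\|^2.$$
Every run of two or more consecutive level-$L$ cells splits at such a vertex into two shorter runs, both containing it. By induction, a run of $n$ cells has squared diameter at most $n\,2^{1-L}$ (Lemma A.2). Letting $L\to\infty$ gives the second fact:
$$\|S(s)-S(t)\|^2\le2|s-t|\qquad(s,t\in[0,1]). \tag{3}$$
Summing (3) over the pairs $(a_k,b_k)$ proves (a) (Theorem A.4).

## 4 Hilbertian geometry and Gaussian kernel

Parts (b) and (c) rest on (2). Following Tchitchek and Tierny, define
$$\Phi(X)(t,u)=\mathbf 1[u<H_X(t)]-\mathbf 1[u<0],\qquad (t,u)\in[0,1]\times\mathbb R.$$
The last term of (2) is the area between the graphs of $H_X$ and $H_Y$, and $|\Phi(X)-\Phi(Y)|$ is the indicator of that region. Hence
$$d_{\mathrm{SK}}(X,Y)^2=\|H_X-H_Y\|_{L^1}=\|\Phi(X)-\Phi(Y)\|_{L^2}^2, \tag{4}$$
which gives (b) (Theorem A.5). Expanding the exponential then writes the quadratic form of $k_\sigma$ as a sum of squares, which gives (c) (Theorem A.6).

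## 5 Limitations

The main theorem and inequality (3) are known, and the substantive simplification is the proof of (3). We know of no earlier appearance of Lemma A.2 with this proof, although so short an argument may be folklore. The sorting, embedding and kernel arguments are standard and are included for completeness. We do not revisit the dataset-dependent converse bounds or the experiments of the original paper.

## 6 Conclusion

The bound $W_2\le\sqrt2\,d_{\mathrm{SK}}$ follows from sorting on the line and from one induction on runs of cells. Working at a fixed level makes that induction terminate, which removes the need for an extremal pair. It also gives a guarantee for the finite-level distance that an implementation computes.

## Appendix A. Proofs

The first lemma is the textbook check that the definitions make sense.

**Lemma A.1 (The curve is well defined).** *The paths $S_L$ converge uniformly to a continuous map $S$ with $S(I_k^L)\subset T_k^L$ and $S([0,1])=\mathcal A$. In particular, $\iota$ is well defined.*

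*Proof.* For $M\ge L$ we have $S_M(I_k^L)\subset T_k^L$. The cells are closed and their diameters tend to $0$, which gives uniform convergence and the inclusion. The compact set $S([0,1])$ meets every cell, so it is dense in $\mathcal A$ and therefore equals $\mathcal A$. Each fibre of $S$ is then nonempty and compact, so it has a minimum. ∎

**Lemma A.2 (Runs of cells).** *If $x\in T_i^L$ and $y\in T_j^L$ with $i\le j$, then*
$$\|x-y\|^2\le(j-i+1)\,2^{1-L}.$$
*Consequently, (3) holds.*

*Proof.* Fix $L$ and induct on $j-i$. For $i=j$, the bound is the squared diameter of a cell.

For $i<j$, let $(p,r,q)$ be the smallest common ancestor of the two cells. Let $T_k^L$ be the last level-$L$ descendant of its first child. Then $T_{k+1}^L$ is the first level-$L$ descendant of its second child, and $i\le k<j$. Second children keep exits and first children keep entries, so $r$ is both the exit of $T_k^L$ and the entry of $T_{k+1}^L$.

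The points $x$ and $y$ lie in a triangle with a right angle at $r$, so $\langle x-r,y-r\rangle\ge0$. Applying the induction hypothesis to $(i,k)$ and $(k+1,j)$ gives
$$\|x-y\|^2\le\|x-r\|^2+\|r-y\|^2\le\big((k-i+1)+(j-k)\big)2^{1-L}=(j-i+1)\,2^{1-L}.$$

For (3), let $s<t$, with $s\in I_i^L$ and $t\in I_j^L$. Then $i\le j$ and $(j-i-1)2^{-L}\le t-s$. Since $S(s)\in T_i^L$ and $S(t)\in T_j^L$, we get $\|S(s)-S(t)\|^2\le2(t-s)+2^{2-L}$. Let $L\to\infty$. ∎

**Proposition A.3 (Sorting formula).** *Identity (2) holds for all $X,Y\in\mathcal D$.*

*Proof.* Put $e_{jk}(t)=\mathbf 1[a_j\le t]-\mathbf 1[b_k\le t]$. For every doubly stochastic $P$,
$$\sum_{j,k}P_{jk}e_{jk}(t)=\#\{j:a_j\le t\}-\#\{k:b_k\le t\}=H_X(t)-H_Y(t).$$
Therefore
$$\sum_{j,k}P_{jk}|a_j-b_k|=\int_0^1\sum_{j,k}P_{jk}|e_{jk}(t)|\,dt\ \ge\ \int_0^1|H_X-H_Y|\,dt.$$
The sets $\{k:a_k\le t\}$ and $\{k:b_k\le t\}$ are initial segments, so one contains the other. Hence no two of the numbers $e_{kk}(t)$ have opposite signs, and equality holds when $P$ is the identity. ∎

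**Theorem A.4 (Control of $W_2$).** *For all $X,Y\in\mathcal D$,*
$$W_2(X,Y)\le W_\Gamma(X,Y)\le\sqrt2\,d_{\mathrm{SK}}(X,Y).$$

*Proof.* The pairing $x_k\mapsto y_k$ is a bijection from $\bar X$ to $\bar Y$, with $x_k=S(a_k)$ and $y_k=S(b_k)$. By (1), (3) and (2),
$$W_2^2\le W_\Gamma^2\le\sum_k\|S(a_k)-S(b_k)\|^2\le2\sum_k|a_k-b_k|=2\,d_{\mathrm{SK}}^2.\qquad∎$$

**Theorem A.5 (Metrics and embeddings).** *Identity (4) holds, and both $d_{\mathrm{SK}}$ and $d_{\mathrm{SK}}^2$ are metrics on $\mathcal D$.*

*Proof.* The function $\Phi(X)$ is bounded and vanishes for $|u|>|X|$, so it lies in $L^2$. For fixed $t$, the function $|\Phi(X)-\Phi(Y)|^2$ is the indicator of an interval of length $|H_X(t)-H_Y(t)|$. Integrating and using (2) gives (4). Symmetry and both triangle inequalities follow.

If $d_{\mathrm{SK}}(X,Y)=0$, then (2) gives $a_k=b_k$ for all $k$. Applying $S$ gives $\bar X=\bar Y$, and discarding the diagonal points gives $X=Y$. ∎

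**Theorem A.6 (Gaussian kernel).** *For every $\sigma>0$ and every nonzero finite signed Borel measure $\lambda$ on $(\mathcal D,d_{\mathrm{SK}})$,*
$$\iint k_\sigma\,d\lambda\,d\lambda>0.$$
*In particular, $k_\sigma$ is positive definite and characteristic.*

*Proof.* Let $v(X)\in\ell^2$ be the coordinates of $\Phi(X)/\sigma$ in an orthonormal basis, and put $g=e^{-\|v\|^2/2}$. For each finitely supported multi-index $\alpha$, put $f_\alpha=g\,v^\alpha/\sqrt{\alpha!}$. By (4) and the exponential series,
$$k_\sigma(X,Y)=g(X)g(Y)e^{\langle v(X),v(Y)\rangle}=\sum_\alpha f_\alpha(X)f_\alpha(Y).$$
Since $\sum_\alpha f_\alpha^2=1$, the absolute values of these terms sum to at most $1$. We may therefore integrate term by term:
$$\iint k_\sigma\,d\lambda\,d\lambda=\sum_\alpha\Big(\int f_\alpha\,d\lambda\Big)^2\ge0.$$
Taking $\lambda$ finitely supported proves positive definiteness.

Suppose the sum vanishes, so that $\int v^\alpha g\,d\lambda=0$ for all $\alpha$. For a finitely supported real sequence $w$, the power series of $e^{\mathrm i\langle w,v\rangle}g$ is dominated by $e^{\|w\|\|v\|}g\le e^{\|w\|^2/2}$. Hence $\int e^{\mathrm i\langle w,v\rangle}g\,d\lambda=0$.

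A finite signed measure on $\mathbb R^n$ is determined by its Fourier transform. So $g\lambda$ vanishes on every set $\{(v_1,\dots,v_n)\in B\}$ with $n\ge1$ and $B$ Borel. These sets form an algebra that generates the Borel sets of $\mathcal D$, because $v$ is a homeomorphism onto a subset of $\ell^2$. Thus $g\lambda=0$, and $g>0$ forces $\lambda=0$, a contradiction.

Finally, when $\lambda$ is a difference of two probability measures, the double integral is the squared distance between their kernel means. So $k_\sigma$ is characteristic. ∎

This completes the proof of the main theorem. The two complements follow.

**Corollary A.7 (Finite-level control).** *For all $X,Y\in\mathcal D$ and $L\ge0$, with $N=|X|+|Y|$,*
$$W_2^2\le W_{\Gamma,L}^2\le2\,d_{\mathrm{SK},L}^2+N\,2^{1-L}.$$

*Proof.* Lemma A.2 gives $\|x-y\|^2\le2|\iota_L(x)-\iota_L(y)|+2^{1-L}$ for all $x,y\in\mathcal A$. Sum over the $N$ sorted pairs. Then use (1) and Proposition A.3, whose proof applies unchanged to $\iota_L$. ∎

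**Remark A.8 (Sharpness).** The constant $\sqrt2$ is attained. The construction gives $S(0)=(0,0)$, $S(\tfrac14)=(\tfrac12,\tfrac12)$ and $S(\tfrac12)=(0,1)$. Inequality (3) with $s=0$ gives $\iota(z)\ge\|z\|^2/2$. Hence $\iota(\tfrac12,\tfrac12)=\tfrac14$ and $\iota(0,1)=\tfrac12$. For $X=\{(0,1)\}$ and $Y=\varnothing$, it follows that
$$W_2(X,Y)^2=\tfrac12=2\,d_{\mathrm{SK}}(X,Y)^2.$$

The additive term in Corollary A.7 cannot be dropped at any level. If $x\ne y$ lie in the interior of one level-$L$ cell and $\Pi x=\Pi y$, then $d_{\mathrm{SK},L}(\{x\},\{y\})=0<W_2(\{x\},\{y\})$.
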